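\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Index Distribution of Gaussian Orthogonal Matrices from a Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Gaussian law found by Cavagna, Garrahan and Giardina for the number of negative eigenvalues (the index) of $J-E$, where $J$ is an $N\times N$ matrix of the Gaussian Orthogonal Ensemble with limiting spectrum $[-2,2]$. For fixed $|E|<2$ the variance is asymptotic to $\pi^{-2}\log N$, and the law gives the probability of each single value of the index, with an error small compared with the peak. It remains valid, with a modified variance, whenever $N^{2/3}(2-|E|)\to\infty$. For fixed $|E|>2$ the index is $0$ or $N$ up to an exponentially small probability. The proof reduces the generating function to a first order scalar recursion, whose initial condition is controlled by Slepian's inequality.
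\end{abstract}

\maketitle

\section{Introduction}

Random matrices are the natural model for the Hessian of a rugged energy landscape, and the first thing to ask about a Hessian is how many unstable directions it has. Cavagna, Garrahan and Giardina \cite{cgg} studied this number, the index, for the Gaussian Orthogonal Ensemble (GOE) shifted by an energy $E$. With fermionic replicas they found that, for $E$ inside the spectrum, the probability of index $K$ is a Gaussian function of $K$ with variance close to $\pi^{-2}\log N$. The variance drops to order one near the spectral edges, and beyond them the index freezes. Their formula is a \emph{local} limit law. This matters for their application, which compares the probabilities of neighbouring values of $K$.

The shortest rigorous route to this result that we know in the literature has three stages. First, the central limit theorem for determinantal processes \cite{cl}, together with asymptotics of Hermite functions for the mean and the variance, settles the unitary ensemble \cite{gus}. Second, the superposition identity of Forrester and Rains \cite{fr} transfers convergence in distribution to the GOE, as shown by O'Rourke \cite{oro}. (In the bulk these two stages can be replaced by the optimal local law of \cite{bmp}.) Third, one has to pass to individual probabilities, a step which was an obstacle for the GOE \cite{fl,fks}. It follows from Bender's criterion \cite{ben} and the theorem that the generating polynomial of the index has only real zeros, for which see Nikeghbali \cite{nik} and the work of Purbhoo and of Alishahi and Barzegar discussed there.

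A different line of work, the closest to ours, counts eigenvalues by the winding of a phase \cite{kil,vv}. For the tridiagonal form of the Gaussian ensembles \cite{tro,de}, the phase used below and the expansion of its increments are essentially those of Valk\'o and Vir\'ag \cite{vv}. With them Bao and Su \cite{bs} proved convergence in distribution at $E=0$, leaving other energies open, and Najnudel and Vir\'ag \cite{nv} bounded the variance at all energies. The difficulty at $E\neq0$ is that the recursion has a turning point, and that its oscillating terms must be averaged while their frequency varies. Lambert and Paquette \cite{lp} obtain convergence in distribution at these energies from a long and much more detailed analysis of the characteristic polynomial, which relies at the turning point on their theory of the stochastic Airy function.

Here we show that each of these two difficulties can be removed in a few lines. The number of eigenvalues collected before the turning point has a geometric tail, by a Gaussian comparison and a restart of the recursion. The oscillating terms are cancelled in the generating function itself, by inserting one trigonometric polynomial. What remains is a scalar recursion with summable errors. It gives the mean, the variance, the local law and the crossover at the edges together. We need no joint eigenvalue density, orthogonal polynomials, relations between ensembles, location of zeros or martingale limit theorem. Beyond elementary facts, only two classical results are quoted in the proof: Slepian's inequality, and Selberg's approximation of an interval by band-limited functions.

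In Sec.~\ref{prel} we define the model and prove the tail estimate, which already disposes of $|E|>2$. In Sec.~\ref{main} we state and prove the law of the index. Section~\ref{appl} draws the consequences for the Hessian model of \cite{cgg}, and Sec.~\ref{concl} concludes. The Appendix, on which nothing else depends, identifies the term of order one in the mean.

\section{A Preliminary Estimate}\label{prel}

Let $J$ be a real symmetric $N\times N$ matrix with density proportional to $\exp(-\frac N4\Tr J^2)$. We denote by $\I$ the number of negative eigenvalues of $J-E$, by $P(K;E)$ the probability that $\I=K$, and averages by $\av{\cdot}$. For $|E|\le2$ put
\begin{equation}
\rho_0(E)=\frac{\sqrt{4-E^2}}{2\pi},\qquad
\alpha(E)=\int_{-2}^E\rho_0 ,\qquad
\beta(E)=\frac1{2\pi}\arcsin\frac E2,\qquad
\Delta=\frac1{\pi^2}\log\left[1+N\rho_0(E)^3\right].
\end{equation}
Since $J$ and $-J$ have the same law, changing the sign of $E$ turns $\I$ into $N-\I$. We may therefore take $E\le0$. Then $\I$ is distributed as the number of eigenvalues of $H_N=\sqrt N J$ above the level
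\begin{equation}
x=|E|\sqrt N=2\sqrt\kappa,\qquad \kappa=NE^2/4 .
\end{equation}
The entries of $H_N$ have variance $1$ off the diagonal and $2$ on it.

We recall the tridiagonal form \cite{tro,de}. Rotate the first $n-1$ coordinates of $H_n$ so that the off-diagonal part of the last column points along the $(n-1)$th axis. The upper block is still distributed as $H_{n-1}$, independently of that column, so the step can be repeated. Thus $H_n$ has the same spectral law as the symmetric tridiagonal matrix $T_n$ with diagonal $a_1,\dots,a_n$ and off-diagonal $b_1,\dots,b_{n-1}$. Here $a_k\sim\mathcal N(0,2)$ and $b_k^2\sim\chi^2_k$, $k\ge1$, are all independent. Gaussian elimination in $x-T_n$ produces the almost surely nonzero pivots
\begin{equation}\label{piv}
r_1=x-a_1,\qquad r_{k+1}=x-a_{k+1}-b_k^2/r_k .
\end{equation}
Let $K_n$ be the number of negative terms among $r_1,\dots,r_n$, with $K_0=0$. By Sylvester's law of inertia it counts the eigenvalues of $T_n$ above $x$. Hence $\I$ has the law of $K_N$.

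\begin{lemma}
For $x=2\sqrt\kappa>0$, integers $n,j\ge1$ and $0<u<1$,
\begin{equation}\label{tail}
\Pr(K_n\ge j)\le\exp\left[-j\,(\kappa u-n\artanh u)\right].
\end{equation}
\end{lemma}

The proof uses Slepian's inequality \cite{sle}: if two continuous centered Gaussian processes on a compact set have equal variances and $\av{X_\sigma X_{\sigma'}}\ge\av{Y_\sigma Y_{\sigma'}}$ for all $\sigma,\sigma'$, then $\max X$ is stochastically dominated by $\max Y$. The comparison is the one behind the classical bound $\av{\lambda_{\max}(H_n)}\le2\sqrt n$ \cite{ds}. For $j=1$, estimates of this strength are well known \cite{lr}.

\begin{proof}
Take independent standard Gaussians $\eta_0\in\mathbb R$ and $\eta\in\mathbb R^n$, independent of $H_n$. For unit vectors $\sigma$ put $X_\sigma=\sigma\cdot H_n\sigma+\sqrt2\,\eta_0$ and $Y_\sigma=2\eta\cdot\sigma$. Their covariances satisfy $2(\sigma\cdot\sigma')^2+2\ge4\sigma\cdot\sigma'$, with equality at $\sigma=\sigma'$. Let $t=u\sqrt\kappa$ and $c=\sqrt\kappa+t$. Slepian's inequality and $2|\eta|\le c+|\eta|^2/c$ give
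\[
e^{t^2}\av{e^{t\lambda_{\max}(H_n)}}\le\av{e^{2t|\eta|}}\le e^{tc}(1-2t/c)^{-n/2}=e^{t^2+\kappa u+n\artanh u}.
\]
Since $tx=2\kappa u$, Markov's inequality yields $p:=\Pr(\lambda_{\max}(T_n)\ge x)\le e^{-\kappa u+n\artanh u}$, and $\Pr(K_n\ge1)\le p$.

Suppose now that the $j$th negative pivot is $r_k$, with $k<n$. Let $T'$ be the block of $T_n$ with indices $k+1,\dots,n$. The remaining pivots are those of $x-T'$ with $b_k^2/|r_k|$ \emph{added} to its first entry, so they are all positive if $\lambda_{\max}(T')<x$. But $T'$ is independent of $r_1,\dots,r_k$, and $\lambda_{\max}(T')\le\lambda_{\max}(T_n)$. Therefore $\Pr(K_n\ge j+1)\le p\Pr(K_n\ge j)$.
\end{proof}

We apply the Lemma in two regimes.

\medskip
$\bullet$ $E<-2$. Take $n=N$ and $u=\sqrt{1-4/E^2}$. Then
\begin{equation}\label{out}
\Pr(\I\ge K)\le e^{-KN\Omega(E)},\qquad
\Omega(E)=\frac{E^2u}{4}-\artanh u=\frac12\int_2^{|E|}\sqrt{\lambda^2-4}\,d\lambda>0 .
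\end{equation}

$\bullet$ $-2\le E\le0$. Now $\kappa\le N$, and $k=\kappa$ is the turning point of (\ref{piv}). For the rest of the paper we set
\begin{equation}
\ell=(1+\kappa)^{1/3},\qquad n=\max\left(0,\lfloor\kappa-\ell\rfloor\right)<N .
\end{equation}
If $n\ge1$, take $u=1/(2\ell)\le1/2$. Then $\artanh u\le u+u^3/2$, so that $\kappa u-n\artanh u\ge\ell u-\kappa u^3/2\ge7/16$. Thus
\begin{equation}\label{start}
\Pr(K_n\ge j)\le e^{-7j/16},
\end{equation}
which is trivially true for $n=0$ as well. This is all we shall need to know about the first $n$ pivots.

\section{The index distribution}\label{main}

In the following statement $E$ may depend on $N$. The condition $\Delta\to\infty$ means $N^{2/3}(2-|E|)\to\infty$, and it holds in particular for fixed $|E|<2$ as $N\to\infty$.

\begin{theorem}
(i) If $|E|<2$ and $\Delta\to\infty$, then, uniformly in the integer $K$,
\begin{equation}\label{llt}
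P(K;E)=\frac1{\sqrt{2\pi\Delta}}\left\{\exp\left(-\frac{[K-N\alpha(E)+\beta(E)]^2}{2\Delta}\right)+o(1)\right\}.
\end{equation}

(ii) There are absolute constants $c,C>0$ such that, for all $N\ge1$, $|E|\le2$ and real $|z|\le c$,
\begin{equation}\label{mgf}
\left|\log\av{e^{z(\I-N\alpha)}}-\tfrac12z^2\Delta\right|\le C|z| .
\end{equation}
In particular $\av\I=N\alpha+O(1)$ and $\av{(\I-N\alpha)^2}=O(1+\Delta)$, and $\operatorname{Var}\I\sim\Delta$ when $\Delta\to\infty$.

(iii) If $E<-2$, then $\Pr(\I\ge K)\le e^{-KN\Omega(E)}$ for all $N,K\ge1$. If $E>2$, the same bound holds for $N-\I$.
\end{theorem}

Statement (\ref{llt}) is unaffected if the center is moved by $O(1)$, or if $\Delta$ is multiplied by $1+o(1)$. It therefore holds with both variances given in \cite{cgg}: with $\pi^{-2}\log[4\pi^2N^{1-o(1)}\rho_0^2]$ at fixed $E$, and with $\pi^{-2}\log[8\pi^4N\rho_0^3]$ near the edges.

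Part (iii) is Eq.~(\ref{out}), so let $-2\le E\le0$. Below, $z$ is a complex number with $|z|\le B$. The constants $C$, and those in $O(\cdot)$, depend only on $B$.

\medskip
\emph{The phase.} For $k>n$ define
\begin{equation}
s_k=\sqrt{\max(k-\kappa,\ell)},\qquad R_ke^{i\theta_k}=\sqrt\kappa+is_k,\qquad
\epsilon_k=\frac{\sqrt\ell}{s_k},\qquad w_k=\frac{\epsilon_k}{s_k^2},
\end{equation}
with $R_k>0$ and $0<\theta_k\le\pi/2$. We call \emph{window} the set of $k$ with $n<k<\kappa+\ell$. It has at most $2\ell+1$ elements, and on it $s_k^2=\ell$, $R_k^2=\kappa+\ell\ge\ell^3$ and $w_k=1/\ell$. After the window $s_k^2=k-\kappa$ and $R_k^2=k$. All errors will be measured by $w_k$, which satisfies
\begin{equation}\label{w}
s_k^{-3}\le w_k\le s_k^{-2}\le1,\qquad \sum_{k>n}w_k\le C .
\end{equation}
We define the phase $\varphi_k$ by
\begin{equation}\label{phase}
r_k=\sqrt\kappa+s_k\cot\varphi_k,\qquad \lfloor\varphi_k/\pi\rfloor=K_{k-1}.
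\end{equation}

Consider one step, dropping the subscript $k$, and put $\omega=\varphi+\theta$. We have $r=R\sin\omega/\sin\varphi$. Thus $r<0$ exactly when a multiple of $\pi$ lies between $\varphi$ and $\omega$. It follows that $\omega$ and $\varphi_{k+1}$ both lie in the interval $(\pi K_k,\pi K_k+\pi)$. Since $R^2/r=\sqrt\kappa-s\cot\omega$, the recursion (\ref{piv}) reads
\begin{equation}
\cot\varphi_{k+1}=\cot\omega+\frac W{\sin\omega},\qquad
W=\frac{(s-s_{k+1})\cos\omega-a_{k+1}\sin\omega-\xi\sin\varphi}{s_{k+1}},\qquad
\xi=\frac{b_k^2-R^2}{R}.
\end{equation}
Add $i$ to both sides of the first equation and multiply by $e^{-i\omega}\sin\omega$. As $\sin\omega/\sin\varphi_{k+1}>0$, we obtain
\begin{equation}\label{delta}
\delta:=\varphi_{k+1}-\omega=\arg\left(1+We^{-i\omega}\right)=-W\sin\omega+\tfrac12W^2\sin2\omega+O(|W|^3),
\end{equation}
and hence
\begin{equation}\label{expd}
e^{z\delta}=1-zW\sin\omega+\tfrac12W^2\left(z\sin2\omega+z^2\sin^2\omega\right)+O(|z||W|^3).
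\end{equation}
These are Taylor expansions for $|W|\le1/2$. They hold trivially for $|W|>1/2$, because $|\delta|<\pi$.

Let $\av\cdot_k$ denote the average over $a_{k+1}$ and $b_k$, which are independent of $\varphi_k$. Then
\begin{equation}\label{mom}
\av W_k=-\frac{\cos\omega}{2s^2}+O(w),\qquad
\av{W^2}_k=\frac{2S}{s^2}+O(w),\qquad
\av{|W|^3}_k=O(w),
\end{equation}
where
\begin{equation}\label{S}
S=\sin^2\varphi+\sin^2\omega=1-\cos\theta\,\cos(2\omega-\theta).
\end{equation}
Indeed, after the window $s_{k+1}^2=s^2+1$, and $\xi$ has mean $0$, variance $2$ and bounded fourth moment. In the window $0\le s_{k+1}^2-s^2\le1$ and $|\av\xi|\le2\ell/R\le2/s$, and the fourth moment is still bounded. All three averages are then $O(s^{-2})$, which is all that (\ref{mom}) asserts there, since $w=s^{-2}$.

From (\ref{delta})--(\ref{mom}) we get $\av\delta_k=O(s^{-2})$, $\av{\delta^2}_k=O(s^{-2})$ and
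\begin{equation}\label{Q}
\av{e^{z\delta}}_k=1+\frac{Q}{s^2}+O(|z|w),\qquad
Q=z\left(S+\tfrac14\right)\sin2\omega+z^2S\sin^2\omega .
\end{equation}

\medskip
\emph{The scalar recursion.} If $Q$ did not depend on $\varphi$, Eq.~(\ref{Q}) could be iterated at once. We remove the dependence by perturbing the test function, a standard device in averaging theory \cite{kus}. Write $Q=\sum_{j=-2}^2q_j(\theta)e^{2ij\varphi}$. By (\ref{S}),
\begin{equation}\label{q0}
q_0=-\tfrac14z\sin2\theta+\tfrac14z^2(2+\cos^2\theta),
\end{equation}
and $q_{\pm2}$ contain the factor $\cos\theta$, since they come only from the second term of $S$. Now $1-e^{2ij\theta}=-2ie^{ij\theta}\sin j\theta$, so all the denominators cancel in
\begin{equation}
h(\varphi,\theta)=\sin\theta\sum_{j=\pm1,\pm2}\frac{q_j(\theta)\,e^{2ij\varphi}}{1-e^{2ij\theta}} .
\end{equation}
Thus $h$ is a trigonometric polynomial in $(\varphi,\theta)$ with coefficients $O(|z|)$, and it is real for real $z$. Set
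\[
g_k(\varphi)=\frac{h(\varphi,\theta_k)}{s_k^2\sin\theta_k}=\frac{R_k}{s_k^3}\,h(\varphi,\theta_k).
\]
By construction (and by continuity at $\theta=\pi/2$),
\begin{equation}\label{cob}
Q/s^2+g_k(\omega)=q_0/s^2+g_k(\varphi).
\end{equation}

Since $R\le\ell^{3/2}+s\le2\sqrt\ell\,s^2$, we have $R/s^3\le2\epsilon$. So $g_k$ and its first two derivatives are $O(|z|\epsilon_k)$. From $k$ to $k+1$ each of $\log s$, $\log R$ and $\theta$ changes by $O(s^{-2})$, so $g_{k+1}-g_k=O(|z|w)$. Expanding to first order in $\delta$, with remainder $O(|z|\epsilon\delta^2)$, we find
\[
\av{e^{z\delta}g_{k+1}(\omega+\delta)}_k=g_k(\omega)+O(|z|w).
\]
We add this to (\ref{Q}) and use (\ref{cob}):
\begin{equation}\label{step}
\av{e^{z\delta}\left[1+g_{k+1}(\varphi_{k+1})\right]}_k
=1+\frac{q_0}{s^2}+g_k(\varphi)+O(|z|w)
=e^{q_0/s^2}\left[1+g_k(\varphi)\right]+O(|z|w).
\end{equation}
By (\ref{q0}), $z\theta_k+q_0/s_k^2=zm_k+z^2v_k/2$, where
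\begin{equation}
m_k=\theta_k-\frac{\sin2\theta_k}{4s_k^2},\qquad v_k=\frac{2+\cos^2\theta_k}{2s_k^2}.
\end{equation}
Put
\[
\mu_k=\sum_{n<j<k}m_j,\qquad V_k=\sum_{n<j<k}v_j,\qquad \psi_k=\varphi_k-\mu_k,\qquad
G_k=\av{e^{z\psi_k}\left[1+g_k(\varphi_k)\right]}.
\]
Multiplying (\ref{step}) by $e^{z(\psi_k+\theta_k-m_k)}$ and averaging, we arrive at the recursion
\begin{equation}\label{rec}
G_{k+1}=e^{z^2v_k/2}\,G_k+O\left(|z|\,w_k\av{|e^{z\psi_k}|}\right).
\end{equation}
Its initial condition comes from (\ref{start}). Since $0<\psi_{n+1}<\pi(K_n+1)$,
\begin{equation}\label{init}
G_{n+1}=1+O(|z|)\qquad\text{for }|\operatorname{Re}z|\le1/10 .
\end{equation}

\medskip
\emph{The two sums.} We abbreviate $\mu=\mu_{N+1}$, $V=V_{N+1}$ and $\psi=\psi_{N+1}$. For real $y>\kappa$ let $\theta(y)=\arccos\sqrt{\kappa/y}$ and $L(y)=y\sin^3\theta(y)$. Both are nondecreasing. Differentiation shows that after the window
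\begin{equation}\label{mv}
m_k=\theta(k)-\theta'(k),\qquad \theta'(k)=\frac{\sqrt\kappa}{2k\sqrt{k-\kappa}},\qquad
v_k=\frac{2+\kappa/k}{2(k-\kappa)}=(\log L)'(k).
\end{equation}
The functions $\theta$, $\theta'$ and $(\log L)'$ are monotone and bounded on $[\kappa+\ell,\infty)$, so their sums differ from their integrals by $O(1)$. In the window, and for $y\le\kappa+\ell$, the quantities $m_k$, $v_k$ and $\theta(y)$ are $O(1/\ell)$, so they contribute $O(1)$. Finally $2^{-1/2}\le L(\kappa+\ell)\le1$, while $\cos\theta(N)=|E|/2$ gives
\[
\int_\kappa^N\theta(y)\,dy=N\left[\theta(N)-\sin\theta(N)\cos\theta(N)\right]=\pi N\alpha,\qquad L(N)=\pi^3N\rho_0^3 .
\]
We conclude that
\begin{equation}\label{sums}
\mu=\pi N\alpha+O(1),\qquad V=\pi^2\Delta+O(1).
\end{equation}
This includes the case $N<\kappa+\ell$, in which all four quantities are bounded. Moreover $s_k^{-2}\le v_k\le\frac32s_k^{-2}$ implies $V_{k+1}\le3\log(1/\epsilon_k)+C$, and so
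\begin{equation}\label{decay}
\epsilon_k\le Ce^{-V_{k+1}/3},\qquad w_k\le Cv_k\,e^{-V_{k+1}/3}.
\end{equation}

\medskip
\emph{Real $z$: proof of (ii).} For $z$ real and small enough, $\av{e^{z\psi_k}}=G_k[1+O(|z|)]$ and $G_k>0$. Then (\ref{rec}) becomes
\[
G_{k+1}=e^{z^2v_k/2}\,G_k\left[1+O(|z|w_k)\right].
\]
By (\ref{w}) and (\ref{init}), $\log\av{e^{z\psi}}=z^2V/2+O(|z|)$. By (\ref{phase}) and (\ref{sums}), $K_N-N\alpha=\psi/\pi+O(1)$, and (\ref{mgf}) follows. The bound on the mean is obtained by letting $z\to0$, and the bound on the second moment by taking $z=\pm c/\sqrt{1+\Delta}$. When $\Delta\to\infty$, the moment generating function of $(\I-N\alpha)/\sqrt\Delta$ converges to that of a standard Gaussian, and hence so do all its moments.

\medskip
\emph{Imaginary $z$: proof of (i).} For $z=it$ we have $|e^{z\psi_k}|=1$. We iterate (\ref{rec}) from (\ref{init}), and use (\ref{decay}) to bound $g_{N+1}$ and $w_k$. With $\tau=\min(t^2/2,1/6)$,
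\begin{equation}\label{char}
\left|\av{e^{it\psi}}-e^{-t^2V/2}\right|
\le C|t|\Big[e^{-t^2V/2}+e^{-V/3}+\sum_{n<k\le N}v_k\,e^{-V_{k+1}/3}\,e^{-\tau(V-V_{k+1})}\Big]
\le C|t|\,e^{-\tau V}.
\end{equation}
In the last step we used $\sum_kv_ke^{-V_{k+1}/6}\le\int_0^\infty e^{-y/6}dy=6$. The integral of (\ref{char}) over $|t|\le B$ is therefore $O(1/V)$.

We finish with the usual smoothing argument for local limit theorems \cite{sto}. By Selberg's construction \cite{vaa}, for every $B>0$ there are continuous integrable functions $f_-\le\mathbf 1_{[0,\pi)}\le f_+$ such that $\int f_\pm=\pi\pm2\pi/B$ and $\int f_\pm(u)e^{-itu}du=0$ for $|t|>B$. Let $\gamma$ be the density of $\mathcal N(0,V)$. Fourier inversion and (\ref{char}) give, for fixed $B$ and uniformly in $y$,
\[
\av{f_\pm(\psi-y)}=\int f_\pm(u)\,\gamma(y+u)\,du+O(1/V)=\left(\pi\pm\frac{2\pi}B\right)\gamma(y)+o(V^{-1/2}).
\]
The second equality follows by dominated convergence from $\sqrt V\,|\gamma(y+u)-\gamma(y)|\le\min(1,|u|/\sqrt V)$.

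For $y=\pi K-\mu$, the event $K_N=K$ is the event $\psi-y\in[0,\pi)$. So $P(K;E)$ lies between the two averages above. Letting first $V\to\infty$ and then $B\to\infty$, we get
\[
P(K;E)=\pi\gamma(\pi K-\mu)+o(V^{-1/2})
\]
uniformly in $K$. The main term is the Gaussian density in $K$ with mean $\mu/\pi=N\alpha-\beta+O(1)$ and variance $V/\pi^2=\Delta+O(1)$. This is (\ref{llt}), and the Theorem is proved. \qed

\section{Consequences for disordered systems}\label{appl}

In \cite{cgg} the matrix $J-E$ models the Hessian of the spherical $p$-spin glass at energy $E$, with threshold energy $-2$. The Theorem confirms the three regimes described there. Our statements concern this matrix model. Counting stationary points requires in addition the weight $|\det(J-E)|$ \cite{abc}, which we do not include.

For fixed $E<-2$ minima dominate, and by (\ref{out}) each further unstable direction lowers the bound by a factor $e^{-N\Omega(E)}$. For fixed $|E|<2$, Eq.~(\ref{llt}) gives
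\[
\frac{P(K+j;E)}{P(K;E)}\to1\qquad\text{if}\quad K=N\alpha+O(\sqrt{\log N}),\quad j=o(\sqrt{\log N}).
\]
This is the mixing of saddles with neighbouring indices, which convergence in distribution alone does not imply.

In between, for $|E+2|=O(N^{-2/3})$, the index has a bounded exponential moment. This follows from (\ref{mgf}) and the monotonicity of $\I$ in $E$. One side remark of \cite{cgg} needs correction here. At exactly $E=-2$ the law of $\I$ does not collapse to a point mass at zero, because $P(0;-2)$ tends to the value at the origin of the Tracy--Widom distribution function \cite{tw}, which lies strictly between $0$ and $1$.

\section{Conclusions}\label{concl}

The Gaussian law of the index follows from the tail bound (\ref{tail}) and the recursion (\ref{rec}). The first makes it unnecessary to follow the pivots before the window around the turning point. The second holds for all bounded frequencies, so that the local law comes from the same estimate as convergence in distribution. Since the errors are summable uniformly in the energy, the center of the spectrum, the rest of the bulk and the approach to the edges are covered by one argument.

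We have not determined the additive constant in the variance, which the derivation in \cite{cgg} also leaves open through its factor $N^{-o(1)}$. Nor does (\ref{llt}), whose error is absolute, describe deviations of order $N$, for which a different law has been found \cite{mnsv}.

\appendix*
\section{The shift of the mean}

Equation (\ref{llt}) does not distinguish $\beta(E)$ from any other bounded shift. We check here that it is the correct one:
\begin{equation}\label{shift}
\av\I=N\alpha(E)-\beta(E)+o(1)\qquad\text{as }\Delta\to\infty .
\end{equation}

Let $E\le0$ and $N\ge\kappa+\ell$. The sequences $\varphi_k$ and $\mu_k$ depend on $x$ but not on $N$. The terms of first order in $z$ in (\ref{rec}) show that $\partial_zG_k|_{z=0}=\av{\psi_k}+O(\epsilon_k)$ has increments $O(w_k)$. Since $\sum_{k>N}w_k\le2\epsilon_N$, we have $\av\psi=c_1(x)+O(\epsilon_N)$.

Next, by (\ref{mv}) and the concavity of $\theta$, the increment of $\mu_{k+1}-\int_\kappa^k\theta+\theta(k)/2$ from $k$ to $k+1$ is at most $\theta'(k)-\theta'(k+1)$ in modulus, for $k\ge N$. Hence $\mu=\pi N\alpha-\theta(N)/2+c_2(x)+O(\epsilon_N)$, where $\theta(N)/2\pi=\beta+1/4$.

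As $\Delta\to\infty$, we have $\epsilon_N\to0$ by (\ref{decay}). Also, (\ref{char}) at $t=2,4,\dots$ shows that the fractional part of $\varphi_{N+1}/\pi$ becomes uniform, so its mean tends to $1/2$. Combining these facts and using the symmetry in $E$,
\begin{equation}\label{d}
\av\I=N\alpha-\beta+d(E\sqrt N)+o(1)\qquad\text{uniformly as }\Delta\to\infty,
\end{equation}
where $d$ is an odd function which does not depend on $N$.

We show that $d=0$ by the standard loop equation (see, e.g., \cite{joh}). Let $\nu(y)$ be the number of eigenvalues of $H_N$ below $y$. Let $\nu_0(y)=N\alpha(y/\sqrt N)$, extended by $0$ and $N$ outside $[-2\sqrt N,2\sqrt N]$. By part (ii) of the Theorem, and by monotonicity outside this interval, $\av{\nu-\nu_0}=O(1)$ and $\av{(\nu-\nu_0)^2}=O(\log N)$ uniformly in $y$. By (\ref{d}), $\av{\nu-\nu_0}\to d$ locally uniformly as $N\to\infty$. So $d$ is bounded and continuous.

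Fix $\zeta$ with $\operatorname{Im}\zeta>0$ and put
\[
F=\Tr(\zeta-H_N)^{-1},\qquad F_0=\int\frac{d\nu_0(y)}{\zeta-y},\qquad
D=F-F_0=-\int\frac{\nu(y)-\nu_0(y)}{(\zeta-y)^2}\,dy .
\]
Gaussian integration by parts gives $\av{F^2-\zeta F+N-F'}=0$, while $F_0^2-\zeta F_0+N=0$. Subtracting,
\[
(\zeta-2F_0)\av D=\av{D^2}-\av{D'}-F_0'=O(\log N).
\]
Since $(\zeta-2F_0)^2=\zeta^2-4N$, it follows that $\av D\to0$. Thus $\int d(y)(\zeta-y)^{-2}dy=0$ for every such $\zeta$. The imaginary part of this identity says that the Poisson integral of $d$ does not depend on $\operatorname{Re}\zeta$. Being odd in $\operatorname{Re}\zeta$, it vanishes. Hence $d=0$, which proves (\ref{shift}).

\end{document}
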